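# USING A RANDOM NUMBER OF ADDED ERRORS TO MAKE SIMEX CONSISTENT FOR GENERAL ESTIMATORS AND ERROR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** SIMEX is usually only approximately consistent, because its extrapolant is unknown. We add a random number of copies of the error to each datum, and apply the estimator to subsamples. Ordinary polynomial extrapolation then succeeds at a fixed level of error, for every known additive error distribution whose characteristic function is nonzero almost everywhere. The method is consistent for every bounded, weakly continuous functional, whatever the latent distribution. Under mild moment and continuity conditions on that distribution, it is consistent for every bounded estimator that is consistent for error-free data.

We also bound mean squared error for arbitrary statistics that use the covariate only within a window, assuming that its conditional density is bounded, and bounded below there. For Sobolev densities and standard ordinary smooth or supersmooth errors, no method improves the rate in the worst case over statistics. Consistency needs at most $n$ evaluations of the estimator. The optimal rates use exponentially many, and we show that an exponential cost is unavoidable for black-box methods. We give applications to root-$n$ estimation and to smoothing-parameter choice.

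## 1. METHODOLOGY

**1.1. Model.** We observe independent and identically distributed pairs $(W_i,Y_i)$, for $1\le i\le n$, where
$$W_i=X_i+U_i\in\mathbb R^d \tag{1.1}$$
and $U_i$ is independent of $(X_i,Y_i)$. The variable $Y$ takes values in a Polish space, and comprises the response and any covariates that are measured exactly. The distribution of $U$ is known and can be simulated. Its characteristic function is $\phi$, and we write $v^{\rm Ft}(t)=\int e^{it\cdot x}v(x)\,dx$.

Let $S\subset\mathbb R^d$ be a window of finite Lebesgue measure $|S|$. Put $x^\circ=x$ if $x\in S$, and otherwise let $x^\circ$ equal a symbol $\partial$. The window has the role of the support of the weight function in cross-validation. In our consistency theorem it expands to $\mathbb R^d$.

Put $Z_i=(X_i^\circ,Y_i)$, and let $T=T(Z_1,\dots,Z_m)$ be the statistic that we would compute from $m$ error-free data. It can be any symmetric measurable function with values in a separable Hilbert space, for example a parameter estimate, a bandwidth or a fitted curve. Define
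$$\theta_m=E(T),\qquad \operatorname{var}T=E\|T-\theta_m\|^2 .$$

**1.2. Simulation step.** Given $\lambda\ge0$, let $N$ be the number of failures before the first success in a sequence of independent trials. In the *geometric scheme* each trial succeeds with probability $1/(1+\lambda)$, so that $E(N)=\lambda$. In the *Sibuya scheme* the $i$th trial succeeds with probability $1/\{i(1+\lambda)\}$ (Sibuya, 1979). The generating function $G_\lambda(z)=E(z^N)$ is, respectively,
$$G_\lambda(z)=\frac1{1+\lambda(1-z)},\qquad G_\lambda(z)=\frac{1-(1-z)^{1/(1+\lambda)}}{z}. \tag{1.2}$$
The first scheme is simpler, while the second benefits from any degree of smoothness. Our results hold for both unless we say otherwise.

Draw $m$ of the $n$ data pairs without replacement. Independently for each of them, replace $W$ by
$$W^*=W-U_0^*+\sum_{l=1}^{N}(U_l^*-U_l^{**}), \tag{1.3}$$
where the starred errors are independent copies of $U$. Evaluate $T$ at the $m$ pairs $(W^{*\circ},Y)$. Let $\bar\theta(\lambda)$ be the average of $B$ independent repetitions of this operation.

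**1.3. Extrapolation step.** Take the levels $\lambda_j=j/k$, for $0\le j\le k$. Pass a polynomial of degree $k$ through the points $(\lambda_j,\bar\theta(\lambda_j))$, and evaluate it at $\lambda_*=-1+s$, where $s\in(0,1]$ is small. This gives
$$\hat\theta=\sum_{j=0}^k w_j\,\bar\theta(\lambda_j),\qquad w_j=\prod_{i\ne j}\frac{\lambda_*-\lambda_i}{\lambda_j-\lambda_i}. \tag{1.4}$$
The method uses $T$ only by evaluating it.

**1.4. Earlier work.** SIMEX is due to Cook and Stefanski (1994). For normal errors, and statistics that are suitable entire functions of the data, Stefanski and Cook (1995) showed that exact extrapolation removes bias. The asymptotic theory of Carroll et al. (1996) gives consistency when the form of the extrapolant is known. Koul and Song (2014) treated Laplace errors. Spicker, Wallace and Yi (2021) treated general errors by adding fixed numbers of copies, again assuming a known extrapolant. Staudenmayer and Ruppert (2004) instead let the error variance tend to zero. Dependence on the extrapolant is still described as a limitation of the method by Shaw and Shepherd (2026).

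Our starting point is the work of Delaigle and Hall (2008a,b). They applied SIMEX to a cross-validation bandwidth, adding first one and then two copies of the error. Their bandwidth has the correct order, but its constant is justified only when the error is small. Other selectors, designed for particular deconvolution estimators, were given by Comte and Taupin (2007) and Dong, Otsu and Taylor (2023).

Several of our tools are classical. The filters in section 2.1 are those of Tikhonov and of Landweber (1951); see Carrasco and Florens (2011) for spectral regularization in deconvolution. Averaging over subsamples is subagging (Bühlmann and Yu, 2002), which we analyse using the decomposition of Hoeffding (1948). Our two-point lower bound follows Fan (1991). Signed combinations of noisy experiments are used in quantum error mitigation (Temme, Bravyi and Gambetta, 2017), and signed kernels are used by Lou, Bresler and Pananjady (2024). The contributions here are the realization of these filters as continuations of a SIMEX curve, and the resulting theory for arbitrary statistics.

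## 2. OVERVIEW OF THEORETICAL PROPERTIES

**2.1. Why the curve can be extrapolated.** Put $z=|\phi(t)|^2$. The total error $W^*-X$ has characteristic function $r_\lambda(z)=zG_\lambda(z)$. In the geometric scheme,
$$r_\lambda(z)=\frac{z}{z+(1+\lambda)(1-z)},$$
which equals 1 at $\lambda=-1$ whenever $z>0$. Thus a geometric number of errors "with mean $-1$" cancels the original error. The distribution of $U$ need not be normal or infinitely divisible.

For $-1<\lambda<0$ the function $r_\lambda$ is a Tikhonov filter. In the Sibuya scheme it is the Landweber filter $1-(1-z)^{1/(1+\lambda)}$. Both are analytic for $\operatorname{Re}\lambda>-1$, because the symmetrization in (1.3) ensures that $z\in[0,1]$.

**2.2. The role of subsampling.** The large-sample limit of a SIMEX curve need not determine its value at $-1$. For example, if the target is a continuous function of the variance that vanishes on $[\operatorname{var}W,\infty)$, then the limiting curve is zero.

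For finite $m$, however, the mean of $T$ is a multilinear function of the distribution of the data. The curve therefore inherits the analyticity of $r_\lambda$, however irregular $T$ may be. One might expect the cost of deconvolving $m$ arguments to be the $m$th power of the cost for one. Theorem 3.1 shows that, after averaging over subsamples, the statistical cost is only linear in $m$.

**2.3. Optimality and computing cost.** Suppose the error is ordinary smooth of order $\alpha$, and the latent conditional density has $\sigma$ derivatives and satisfies the bounds in section 3. If $m=o(n^{\sigma/(\sigma+\alpha)})$, then the mean squared error of $\hat\theta$ is at most $1+o(1)$ times that of $T$ computed from $m$ error-free data. This holds for every statistic and every target. The exponent involves no dimension other than through $\alpha$, and it cannot be improved (Theorem 3.3). The optimality is a worst-case property, and a method designed for one particular problem may do better there.

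The number of simulations used for these rates is far too large for routine practice. Theorem 3.4 shows that every method of the same generality needs at least $e^{cm}$ evaluations of $T$, although the exponent in our own cost is larger. The theorem also shows that negative weights are indispensable. Averaging $T$ over imputed or deconvolved datasets cannot give the guarantee that extrapolation gives.

## 3. MAIN THEOREMS

Let $\mu$ be the distribution of $Y$. Let $\nu$ be Lebesgue measure on $S$ together with a unit mass at $\partial$, and let $a=1+|S|$ be its total mass. For our first result we assume that, for some $L\ge1$,
$$X\text{ has a conditional density }f(x\,|\,y)\le L\text{ given }Y=y. \tag{3.1}$$
The distribution $P^\circ$ of $Z$ then has a density $f^\circ$ with respect to $\nu\otimes\mu$. It equals $f$ on $S$, and $f^\circ(\partial\,|\,y)=P(X\notin S\,|\,Y=y)$. Define
$$\beta(s)^2=(2\pi)^{-d}E\int|f^{\rm Ft}(t\,|\,Y)|^2\,\{1-r_{\lambda_*}(|\phi(t)|^2)\}^2\,dt .$$
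If $\phi\ne0$ almost everywhere, then $\beta(s)\to0$ as $s\to0$. We ask that, for some $q>0$ and $0<\eta\le1/8$,
$$\frac{ma}{q}\Big\{\beta(s)^2+\frac L{ns}\Big\}\le\eta^2,\qquad k\ge\frac{12m}{s}\log\frac{5La}{qs\eta},\qquad B\ge100^k. \tag{3.2}$$
The first inequality implies that $5La/(qs\eta)\le n$. Given that inequality, the other two are therefore satisfied by
$$k=\lceil12ms^{-1}\log n\rceil,\qquad B=100^k. \tag{3.3}$$

**Theorem 3.1.** *Let the distribution of $U$ be arbitrary, and assume (3.1) and (3.2).*

*(a) If $f^\circ\ge q$, then for every square-integrable $T$ we have $E\|\hat\theta-\theta_m\|^2\le49\eta^2\operatorname{var}T$. Consequently, for every target $\theta$,*
$$E\|\hat\theta-\theta\|^2\le(1+49\eta^2)\,E\|T-\theta\|^2. \tag{3.4}$$

*(b) Without any lower bound on $f^\circ$, if $maq\le\eta^2$ and $\|T\|\le1$, then $E\|\hat\theta-\theta_m\|^2\le49\eta^2$.*

Next we remove (3.1) and the fixed window. Take $S=[-e^m,e^m]^d$, and interpret $\partial$ as the origin when evaluating $T$. Before running the method, add $e^{-m}\xi_i$ to each $W_i$, where the $\xi_i$ are independent standard normal vectors. We call the result the *jittered estimator*. For one part of the next theorem we assume that, for some $C,\epsilon>0$ and all $u\in\mathbb R^d$,
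$$E|X|^\epsilon<\infty,\qquad d_{\rm TV}\{(X+u,Y),(X,Y)\}\le C|u|^\epsilon, \tag{3.5}$$
where $d_{\rm TV}$ is the total variation distance between distributions. In the univariate model $Y=g(X)+V$, with $V$ independent of $X$, the second condition holds if $g$ is Lipschitz and the densities of $X$ and $V$ have bounded variation.

**Theorem 3.2.** *Assume that $\phi\ne0$ almost everywhere. There are choices of $m\to\infty$, $s$, $k$ and $B$, depending only on $n$ and the distribution of $U$, such that $(k+1)B\le n$ for all large $n$ and the following holds. If $T=T_m$ is a uniformly bounded sequence of statistics, then the jittered estimator satisfies $E\|\hat\theta-\theta\|^2\to0$ in each of these cases:*

*(a) condition (3.5) holds, and $T_m\to\theta$ in probability when $T_m$ is computed from $(X_1,Y_1),\dots,(X_m,Y_m)$;*

*(b) the distribution $P$ of $(X,Y)$ is arbitrary, $T_m$ is a measurable functional $\Psi$ of the empirical distribution, $\Psi$ is weakly continuous at $P$, and $\theta=\Psi(P)$.*

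To describe rates we fix $S=[0,1]^d$ and $\sigma,L,q>0$. Let $\mathcal F$ be the class of distributions of $(X,Y)$ for which (3.1) holds and
$$f^\circ\ge q,\qquad(2\pi)^{-d}E\int(1+|t|)^{2\sigma}|f^{\rm Ft}(t\,|\,Y)|^2\,dt\le L. \tag{3.6}$$
From now on $c$ and $C$ denote positive constants that do not depend on $n$, $m$ or $T$. We consider ordinary smooth and supersmooth errors, assuming that for some $\alpha>0$ and all $t$,
$$\text{(a) }\ |\phi(t)|\ge c(1+|t|)^{-\alpha},\qquad\text{or}\qquad\text{(b) }\ |\phi(t)|\ge c\exp(-C|t|^\alpha). \tag{3.7}$$
In the respective cases put
$$\text{(a) }\ m^*=n^{\sigma/(\sigma+\alpha)},\ \ s=n^{-\alpha/(\sigma+\alpha)};\qquad\text{(b) }\ m^*=(\log n)^{2\sigma/\alpha},\ \ s=n^{-1/2}. \tag{3.8}$$

For the lower bounds we take $Y\in[0,1]$. Let $\Phi(t)$ be the supremum, over the unit ball centred at $t$, of the moduli of $\phi$ and its derivatives of order at most $2d$. We ask that, for $t$ on some ray and $|t|$ large, these derivatives exist and be continuous, and that in the respective cases
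$$\text{(a) }\ \Phi(t)\le C|t|^{-\alpha},\qquad\text{(b) }\ \Phi(t)\le C\exp(-c|t|^\alpha). \tag{3.9}$$
Conditions (3.7) and (3.9) both hold for normal errors, and for errors with independent Laplace or gamma components.

**Theorem 3.3.** *(i) Assume (3.7), and use the Sibuya scheme with (3.3) and (3.8). For large $n$, all $m\le cm^*$, all distributions in $\mathcal F$ and all square-integrable $T$,*
$$E\|\hat\theta-\theta_m\|^2\le C\,(m/m^*)\operatorname{var}T .$$
*The geometric scheme has the same property in case (b), and in case (a) if $\sigma\le2\alpha$.*

*(ii) Assume (3.9), with $L$ sufficiently large and $q$ sufficiently small. For large $n$ and every $m\ge1$ there is a real statistic with $|T|\le1$ such that every estimator $\tilde\theta$ based on the data (1.1) satisfies*
$$\sup_{\mathcal F}E(\tilde\theta-\theta_m)^2\ge c\,\min(1,m/m^*).$$

A *black-box method* sees the data, and has access to $T$ only by evaluating it at datasets which it chooses, possibly adaptively. An *averaging method* returns a convex combination of values of $T$, where the datasets and the weights are generated from the data without reference to $T$.

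**Theorem 3.4.** *Under the conditions of Theorem 3.3(ii), there exist $c,m_0>0$ such that the following holds for all $m\ge m_0$ and all $n$. For every black-box method making at most $e^{cm}$ evaluations, and for every averaging method, there are a statistic with $|T|\le1$ and a distribution in $\mathcal F$ for which $E(\tilde\theta-\theta_m)^2\ge1/4$.*

For regular statistics the method does better than its worst-case rate. Given a function $v$ of $Z$, put
$$v_0(x,y)=\{v(x,y)-v(\partial,y)\}\,I(x\in S),$$
so that $v(x^\circ,y)=v(\partial,y)+v_0(x,y)$. Consider real statistics satisfying
$$T_m=\theta+\frac1m\sum_{i=1}^m\psi(Z_i)+R_m,\qquad E(R_m^2)=o(m^{-1-\alpha/\sigma}), \tag{3.10}$$
where $\psi(Z)$ has zero mean and finite variance. If $E(R_m^2)=O(m^{-2})$, it suffices that $\sigma>\alpha$.

**Theorem 3.5.** *Assume (3.7)(a) and (3.10), that the distribution of $(X,Y)$ lies in $\mathcal F$, and that $E\int|\psi_0^{\rm Ft}(t,Y)/\phi(t)|^2dt<\infty$. Use the Sibuya scheme with (3.3), (3.8) and $m=\lfloor cm^*\rfloor$, for a sufficiently small $c$. Then $n^{1/2}(\hat\theta-\theta)$ is asymptotically normal with zero mean and variance $\operatorname{var}\tilde\psi(W,Y)$. Here $\tilde\psi(w,y)-\psi(\partial,y)$ is the function of $w$ whose Fourier transform is $\psi_0^{\rm Ft}/\bar\phi$.*

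Finally we return to smoothing-parameter choice. Let $\hat h_0$ be any bandwidth computed symmetrically from the triples $(X_i,W_i,Y_i)$, and suppose that, for a known $\gamma$ and an unknown $D_0\in(0,\infty)$,
$$n^\gamma\hat h_0\to D_0\quad\text{in probability}. \tag{3.11}$$
For the infeasible cross-validation bandwidth of Delaigle and Hall (2008b), this is their property (2.14), with $\gamma=1/(2\alpha+5)$. Append to each $Y_i$ a simulated copy $U_i^\dagger$ of $U$. Let $T_m=\arctan(m^\gamma\hat h_0)$, with $\hat h_0$ computed from $m$ triples $(X_i,X_i+U_i^\dagger,Y_i)$. Put $\tilde h=n^{-\gamma}\tan\hat\theta$, where $\hat\theta$ is the estimator in Theorem 3.2.

Cross-validation can also be applied to estimators that have no such scaling. Suppose $|Y|\le1$, let $g(x)=E(Y\,|\,X=x)$, and let $p$ be a weight function with $0\le p\le1$ that vanishes outside $S=[0,1]^d$. Put $\|v\|_p^2=E\{v(X)^2p(X)\}$. Let $g_1,\dots,g_M$ be arbitrary measurable functions bounded by 1, for instance estimators computed from a separate sample on which we condition.

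Replace each $Y_i$ by a variable $Y_i'=\pm2$ with conditional mean $Y_i$. Let $T$ be the first $g_j$ that minimizes $\sum_{i\le m}\{Y_i'-g_j(X_i)\}^2p(X_i)$, and let $\hat g$ be the estimator (1.4). Then $\hat g$ is a linear combination of the $g_j$, with weights equal to the extrapolated frequencies of their selection.

**Theorem 3.6.** *(a) If $\phi\ne0$ almost everywhere, and (3.5) and (3.11) hold, then $\tilde h/\hat h_0\to1$ in probability.*

*(b) Assume (3.7)(a). Assume too that $X$ has a bounded density $f_X$ which is bounded away from zero on $S$, that $P(X\notin S)>0$, and that $f_X$ and $gf_X$ lie in the $L^2$ Sobolev space of order $\sigma$. Use the Sibuya scheme with (3.3), (3.8) and $m=\lfloor\epsilon m^*\rfloor\ge1$, where $\epsilon\le c$. Then, for large $n$, and with $C$ not depending on $\epsilon$ or the candidates,*
$$E\|\hat g-g\|_p^2\le(1+C\epsilon)\min_j\|g_j-g\|_p^2+C\epsilon^{-2}\log(2M)\,n^{-\sigma/(\sigma+\alpha)} .$$

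Part (a) gives a SIMEX bandwidth with the correct constant at a fixed level of error. In part (b), take $\epsilon=1/\log n$ and $M$ at most polynomial in $n$. The remainder is then of smaller order than the usual nonparametric rate $n^{-2\sigma/(2\sigma+2\alpha+d)}$ (see Fan and Truong, 1993, for $d=1$). Whenever the loss of the best candidate is at least of that order, the risk of $\hat g$ is at most $1+o(1)$ times that loss.

## APPENDIX – DERIVATIONS OF THE RESULTS

### A.1. Proof of Theorem 3.1.

In case (a) put $Q=P^\circ$, and in case (b) put $Q=(1-aq)P^\circ+q\,\nu\otimes\mu$. In both cases $Q$ is a probability measure with $Q\ge q\,\nu\otimes\mu$, and $R\equiv La/q\ge1$. Let $\theta_Q$ and $\tau^2$ be the mean and variance of $T$ under $Q^m$. Write $\|\cdot\|_Q$ for norms in $L^2(Q^j)$, and $\|\cdot\|_2$ for the root mean square of a random element.

Let $\ell$ be any number such that
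$$\ell\ge5R/(s\eta),\qquad k\ge12ms^{-1}\log\ell .$$
By (3.2), the choice $\ell=5R/(s\eta)$ is allowed.

*Step (I): Bounds for $G_\lambda$.* For each $z\in[0,1]$, both functions in (1.2) are analytic on $\operatorname{Re}\lambda>-1$, the second being defined by continuity at $z=0$ and $z=1$. We claim that
$$|G_\lambda(z)|\le4/s\quad\text{if }\operatorname{Re}\lambda\ge-1+s/2. \tag{A.1}$$
In the geometric scheme, the denominator $z+(1+\lambda)(1-z)$ has real part at least $s/2$.

In the Sibuya scheme, $1/(1+\lambda)$ has positive real part and modulus at most $2/s$. Since $|1-e^{-w}|\le\min(2,|w|)$ for $\operatorname{Re}w\ge0$, the numerator is bounded by $\min\{2,\,2s^{-1}|\log(1-z)|\}$. Treating $z\le1/2$ and $z>1/2$ separately gives (A.1).

Write $r=r_{\lambda_*}$. In the two schemes $1-r(z)$ equals $s(1-z)/\{z+s(1-z)\}$ and $(1-z)^{1/s}$, respectively. Hence
$$0\le r\le1,\qquad zG_{\lambda_*}(z)^2\le1/s,\qquad1-r(z)\le\min(1,s/z), \tag{A.2}$$
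where the second bound uses $G_{\lambda_*}\le1/s$. In the Sibuya scheme we also have $1-r(z)\le e^{-z/s}$.

*Step (II): Continuation of the simulation operator.* For $v\in L^2(Q)$, the Cauchy–Schwarz inequality gives
$$\int|v(\partial,y)|^2d\mu\le\frac{\|v\|_Q^2}{q},\qquad\iint|v_0|^2dx\,d\mu\le\frac{a\|v\|_Q^2}{q}. \tag{A.3}$$
For $\operatorname{Re}\lambda>-1$, define
$$A_\lambda v(w,y)=v(\partial,y)+M_\lambda v_0(w,y),$$
where $M_\lambda$ multiplies the Fourier transform in the first argument by $\phi\,G_\lambda(|\phi|^2)$. Then $A_\lambda1=1$. For real $\lambda\ge0$, (1.3) shows that
$$A_\lambda v(W,Y)=E\{v(W^{*\circ},Y)\,|\,W,Y\}. \tag{A.4}$$

Let $P_W$ be the distribution of $(W,Y)$. The conditional density of $W$ given $Y$ is at most $L$. By (A.3), the norm of $A_\lambda:L^2(Q)\to L^2(P_W)$ is therefore at most
$$q^{-1/2}\Big\{1+(La)^{1/2}\sup_t|\phi\,G_\lambda(|\phi|^2)|\Big\}.$$
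It follows from (A.1) and (A.2) that
$$\|A_\lambda\|\le5R^{1/2}/s\le\ell\ \text{ if }\operatorname{Re}\lambda\ge-1+s/2,\qquad\kappa^2\equiv\|A_{\lambda_*}\|^2\le4R/s. \tag{A.5}$$
The multipliers are analytic and locally uniformly bounded in $\lambda$, and so $A_\lambda$ is analytic in $\lambda$.

Write $A=A_{\lambda_*}$. Averaging $M_{\lambda_*}v_0(x+U,y)$ over $U$ multiplies its transform by $\bar\phi$, so the combined multiplier is $r(|\phi|^2)$. Parseval's identity and (A.3) now give
$$|E\,Av(W,Y)-E\,v(Z)|\le(a/q)^{1/2}\beta(s)\,\|v\|_Q .$$

In case (b), $dP^\circ/dQ\le(1-aq)^{-1}$. The variance of this density under $Q$ is thus at most $aq/(1-aq)\le2\eta^2/m$, and so
$$\Big|E\,v(Z)-\int v\,dQ\Big|\le(2\eta^2/m)^{1/2}\|v\|_Q .$$
In case (a) the left side is zero.

Let $b$ be the norm of the functional $\Lambda v=E\,Av(W,Y)$ on the functions having zero mean under $Q$. We have shown that $b^2\le2a\beta(s)^2/q+4\eta^2/m$. Together with (3.2) and (A.5), this gives
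$$m\,(b^2+\kappa^2/n)\le8\eta^2. \tag{A.6}$$

*Step (III): The continued curve at $\lambda_*$.* For a symmetric kernel $H$, let $\mathcal U_n(H)$ be its U-statistic computed from the data. Define
$$\Theta(\lambda)=\mathcal U_n(A_\lambda^{\otimes m}T).$$
This is an analytic function with values in the space of square-integrable random elements. Norms of operators between Hilbert spaces multiply under tensor products, and $A_\lambda$ preserves constants. Hence, by (A.5),
$$\|\Theta(\lambda)-\theta_Q\|_2\le\ell^m\tau\quad\text{if }\operatorname{Re}\lambda\ge-1+s/2. \tag{A.7}$$

At $\lambda_*$ we need a much better bound. Let $H_j$ be the kernel of order $j$ in the Hoeffding decomposition of $T$ under $Q^m$. It has zero mean in each argument, and
$$\tau^2=\sum_{j=1}^m\binom mj\|H_j\|_Q^2,\qquad\Theta(\lambda_*)-\theta_Q=\sum_{j=1}^m\binom mj\,\mathcal U_n(A^{\otimes j}H_j).$$

Write $A=\Lambda+A'$. Then $A'v$ has zero mean under $P_W$, and $\|A'\|\le\kappa$. The kernel of order $i$ in the Hoeffding decomposition of $A^{\otimes j}H_j$ under $P_W^j$ is therefore $(A'^{\otimes i}\otimes\Lambda^{\otimes(j-i)})H_j$. Its norm is at most $\kappa^ib^{j-i}\|H_j\|_Q$. Using orthogonality, and the inequality $\binom ji/\binom ni\le(j/n)^i$, we obtain
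$$\|\mathcal U_n(A^{\otimes j}H_j)\|_2^2\le\sum_{i=0}^j\binom ji^2\binom ni^{-1}\kappa^{2i}b^{2(j-i)}\|H_j\|_Q^2\le\Big(b^2+\frac{j\kappa^2}n\Big)^j\|H_j\|_Q^2 .$$

Now apply the triangle and Cauchy–Schwarz inequalities, followed by $\binom mj\le(em/j)^j$ and (A.6). Since $\eta\le1/8$,
$$\|\Theta(\lambda_*)-\theta_Q\|_2^2\le\tau^2\sum_{j=1}^m\binom mj\Big(b^2+\frac{j\kappa^2}n\Big)^j\le\tau^2\sum_{j\ge1}(8e\eta^2)^j\le36\eta^2\tau^2. \tag{A.8}$$

*Step (IV): Interpolation error.* Let $\Gamma$ be the circle with centre 1 and radius $2-s/2$. It encloses $\lambda_*$ and all the levels, and (A.7) holds on it. Hermite's remainder formula, applied to $\Theta-\theta_Q$, gives
$$\Theta(\lambda_*)-\sum_jw_j\Theta(\lambda_j)=\frac1{2\pi i}\oint_\Gamma\frac{\Theta(\zeta)-\theta_Q}{\zeta-\lambda_*}\prod_{j=0}^k\frac{\lambda_*-\lambda_j}{\zeta-\lambda_j}\,d\zeta .$$
For $\zeta\in\Gamma$ we have $|\zeta-\lambda_*|\ge s/2$ and
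$$\Big|\frac{\lambda_*-\lambda_j}{\zeta-\lambda_j}\Big|\le\frac{1+\lambda_j-s}{1+\lambda_j-s/2}\le1-\frac s4 .$$
Therefore
$$\Big\|\Theta(\lambda_*)-\sum_jw_j\Theta(\lambda_j)\Big\|_2\le\frac4s\,\ell^me^{-ks/4}\tau\le\ell^{1-2m}\tau\le\tau/\ell. \tag{A.9}$$

*Step (V): Simulation error, and completion of the proof.* Unconditionally, the $m$ pairs $(W^{*\circ},Y)$ in one repetition are independent. Each has density at most $L$ with respect to $\nu\otimes\mu$, and hence at most $R$ with respect to $Q$. It follows that (A.4) extends from product functions to all of $L^2(Q^m)$. Thus $\Theta(\lambda_j)$ is the conditional mean of $\bar\theta(\lambda_j)$ given the data, and
$$\|\bar\theta(\lambda_j)-\Theta(\lambda_j)\|_2^2\le R^m\tau^2/B .$$

The weights satisfy
$$\sum_j|w_j|\le\sum_j\frac{\prod_{i\ne j}(k+i)}{j!\,(k-j)!}\le\frac{(2k)!}{k!}\,\frac{2^k}{k!}\le8^k .$$
Since $B\ge100^k$, $R\le\ell$ and $k\ge12m\log\ell$,
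$$\Big\|\hat\theta-\sum_jw_j\Theta(\lambda_j)\Big\|_2\le(0.8)^kR^{m/2}\tau\le\tau/\ell. \tag{A.10}$$

As $1/\ell\le\eta/5$, results (A.8)–(A.10) give $\|\hat\theta-\theta_Q\|_2\le6.4\,\eta\tau$.

In case (a), $\theta_Q=\theta_m$ and $\tau^2=\operatorname{var}T$, which proves the first assertion. Result (3.4) follows because
$$(\|\theta_m-\theta\|+7\eta\tau)^2\le(1+49\eta^2)(\|\theta_m-\theta\|^2+\tau^2).$$
In case (b), $\tau\le1$ and $\|\theta_Q-\theta_m\|\le2maq\le\eta/4$. Hence $\|\hat\theta-\theta_m\|_2\le7\eta$.

### A.2. Proof of Theorem 3.2.

The jittered data follow model (1.1) with $X$ replaced by $X+e^{-m}\xi$. Whatever the distribution of $(X,Y)$, condition (3.1) then holds with $L=e^{dm}$. By (A.2),
$$\beta(s)^2\le\int\exp(-e^{-2m}|t|^2)\,\min\{1,s/|\phi(t)|^2\}^2\,dt .$$
For fixed $m$ the right side tends to zero as $s\to0$, by dominated convergence.

For $m\ge8$ put $\eta=1/m$ and $q=\eta^2/(ma)$. Choose $s=s_m$ so that the last integral is at most $q\eta^2/(2ma)$. Take the smallest integers $k$ and $B$ allowed by (3.2). Define
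$$n_m=\max\{2maL/(qs\eta^2),\ (k+1)B\}.$$
Let $m=m(n)$ be the largest integer $m\le n$ with $n_m\le n$. This exists for large $n$, and tends to infinity. After rescaling $T_m$, Theorem 3.1(b) gives $E\|\hat\theta-\theta_m\|^2=O(m^{-2})$. Here $\theta_m$ is the mean of $T_m$ computed from $m$ copies of $((X+e^{-m}\xi)^\circ,Y)$. It remains to show that $\theta_m\to\theta$.

In case (a), the total variation distance between that sample and an error-free sample is at most
$$Cm\,e^{-\epsilon m}E|\xi|^\epsilon+m\,e^{-\epsilon m}E|X|^\epsilon,$$
which tends to zero. In case (b), the distribution of $((X+e^{-m}\xi)^\circ,Y)$ converges weakly to $P$. Chebyshev's inequality, applied to a countable convergence-determining class of bounded continuous functions, shows that the empirical distribution converges weakly to $P$ in probability. In both cases $T_m\to\theta$ in probability, and boundedness gives $\theta_m\to\theta$.

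### A.3. Proof of Theorem 3.3.

*Step (I): Upper bound.* By (3.6),
$$\beta(s)^2\le L\sup_t(1+|t|)^{-2\sigma}\{1-r(z)\}^2,\qquad z=|\phi(t)|^2 .$$

Under (3.7)(a), $(1+|t|)^{-2\sigma}\le Cz^{\sigma/\alpha}$. Now $z^{\sigma/\alpha}e^{-2z/s}\le Cs^{\sigma/\alpha}$ for every $\sigma$, and $z^{\sigma/\alpha}\min(1,s/z)^2\le s^{\sigma/\alpha}$ if $\sigma\le2\alpha$. Thus $\beta(s)^2\le Cs^{\sigma/\alpha}=C/m^*$.

Under (3.7)(b), $z\ge n^{-1/4}$ when $|t|\le c(\log n)^{1/\alpha}$, and there $\{1-r(z)\}^2\le n^{-1/2}$. For other $t$ we have $(1+|t|)^{-2\sigma}\le C/m^*$. Again $\beta(s)^2\le C/m^*$.

In both cases $1/(ns)\le C/m^*$. Hence (3.2) holds with $\eta^2=Cm/m^*$ when $m\le cm^*$, and Theorem 3.1(a) gives part (i).

*Step (II): Two densities.* Let $f_0$ be the density proportional to $(1+|x|^2)^{-d}$. Let $\chi\not\equiv0$ be a real Schwartz function whose Fourier transform is supported in the ball of radius $1/2$ about the origin. For large $t$ on the ray in (3.9), put
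$$\chi_t(x)=\chi(x)\cos(t\cdot x),\qquad f_\pm=f_0\pm\rho\chi_t,\qquad\rho=c_1|t|^{-\sigma}.$$
We have $\int\chi_t=0$ and $|\chi_t|\le Cf_0$, and the Sobolev norm of $\chi_t$ is $O(|t|^\sigma)$. For small $c_1$, the functions $f_\pm$ are therefore densities lying between $f_0/2$ and $3f_0/2$, with bounded Sobolev norms. If $L$ is large and $q$ is small, every distribution for which each $f(\cdot\,|\,y)$ equals $f_+$ or $f_-$ lies in $\mathcal F$.

Let $F$ be the distribution of $U$. The function $(1+|w|^2)^d(\chi_t*F)(w)$ is the inverse transform of a linear combination of derivatives of $\chi_t^{\rm Ft}\phi$, of order at most $2d$. It is therefore bounded by $C\Phi(t)$. Also $f_0*F\ge cf_0$, since $1+|w-u|^2\le2(1+|w|^2)(1+|u|^2)$. Hence
$$|\chi_t*F|\le C_1\Phi(t)\,f_0*F. \tag{A.11}$$

Since $\chi$ is real analytic, $\int_S|\chi|>0$. The Riemann–Lebesgue lemma then shows that $\int_S|\chi_t|\ge\int_S|\chi(x)|\cos^2(t\cdot x)\,dx$ is bounded away from zero for large $t$.

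Let $u_1$ equal the sign of $\chi_t$ on $S$, and zero at $\partial$. Centre $u_1(X^\circ)$ under $f_0$, divide by 2, and call the resulting function $u$. Then $|u|\le1$, and under $f_\pm$,
$$E_\pm u(X^\circ)=\pm\Delta,\qquad\Delta=\frac\rho2\int_S|\chi_t|\ge c_2\rho, \tag{A.12}$$
where $c_2$ does not depend on $t$.

*Step (III): Lower bound.* Let $Y$ be independent of $X$, and let $X$ have density $f_+$ or $f_-$. Take $|t|=(m^*)^{1/(2\sigma)}$ in case (a), and a large multiple of $(\log n)^{1/\alpha}$ in case (b).

By (A.11), the $\chi^2$ divergence between the two distributions of $W$ is at most $C\rho^2\Phi(t)^2\le Cc_1^2/n$. For small $c_1$, the total variation distance between the two distributions of the data is thus at most $1/2$. Moreover $\Delta^2\ge c/m^*$.

Choose $\vartheta\in(0,\pi/4]$ with $\tan\vartheta=\min\{m^{-1/2},(m\Delta)^{-1}\}$, and put
$$T=\operatorname{Im}\prod_{j=1}^m\{\cos\vartheta+i\,u(X_j^\circ)\sin\vartheta\}.$$
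Then $|T|\le1$ and $E_\pm T=\pm\operatorname{Im}(\cos\vartheta+i\Delta\sin\vartheta)^m$. The modulus of this power is at least $(1+1/m)^{-m/2}\ge e^{-1/2}$. Its argument, $m\arctan(\Delta\tan\vartheta)$, lies between $(\pi/4)\min(1,m^{1/2}\Delta)$ and 1. Hence
$$(E_+T-E_-T)^2\ge c\min(1,m/m^*).$$
Le Cam's two-point inequality now gives part (ii).

### A.4. Proof of Theorem 3.4.

In Step (II) of A.3, fix $t$ so large that $C_1\Phi(t)\le c_2/4$. Then $\Delta$ is a positive constant. Let $Y$ be uniform on $[0,1]$, and divide that interval into $J$ equal cells. Assign independent, uniformly random signs to the cells, and let $\omega(y)$ be the sign of the cell containing $y$. Given these signs, let $f(\cdot\,|\,y)=f_{\omega(y)}$. This distribution lies in $\mathcal F$.

Let $\mathcal E$ be the set of datasets $\{(x_j^\circ,y_j)\}_{j\le m}$ for which the $y_j$ lie in distinct cells and
$$\sum_{j=1}^m\omega(y_j)\,u(x_j^\circ)\ge m\Delta/2 .$$
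Put $T=\zeta I_{\mathcal E}$, where $\zeta$ is a further independent random sign. By (A.12) and Hoeffding's inequality,
$$\zeta\theta_m\ge1-e^{-m\Delta^2/8}-m^2/J\ge3/4$$
when $m\ge m_0$ and $J$ is large.

With probability at least $1-n^2/J$, the observed $Y_i$ lie in distinct cells. On that event the signs of the cells are conditionally independent given the data. The conditional mean is zero for an empty cell, and is $\rho(\chi_t*F)(W_i)/(f_0*F)(W_i)$ for the cell containing $Y_i$. By (A.11) and (A.12), all these means have modulus at most $\Delta/4$. Hoeffding's inequality shows that a dataset generated from the data, without reference to $T$, lies in $\mathcal E$ with conditional probability at most $e^{-m\Delta^2/32}$.

Consider a black-box method making at most $e^{m\Delta^2/64}$ evaluations, and run it with every answer replaced by zero. The datasets chosen in this run are generated without reference to $T$. The true run is identical unless one of them lies in $\mathcal E$. That has probability at most $e^{-m\Delta^2/64}+n^2/J$, which is below $1/18$ for large $m_0$ and $J$.

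The output of the run with zero answers is independent of $\zeta$. Hence $P(\zeta\tilde\theta\le0)\ge1/2-1/18$, and
$$E(\tilde\theta-\theta_m)^2\ge\tfrac9{16}\big(\tfrac12-\tfrac1{18}\big)=\tfrac14 .$$

For an averaging method, $E|\tilde\theta|\le e^{-m\Delta^2/32}+n^2/J\le1/4$. Thus $E|\tilde\theta-\theta_m|\ge1/2$, which gives the same bound. These risks are averages over $(\omega,\zeta)$, and so the bound holds for some fixed choice of the signs.

### A.5. Proof of Theorem 3.5.

Given the data and the simulated variables, $\hat\theta$ is linear in $T$ and preserves constants. We may therefore treat the terms in (3.10) separately.

Condition (3.2) holds by Step (I) of A.3. By (3.4) with target zero, the contribution of $R_m$ has mean square $O\{E(R_m^2)\}=o(n^{-1})$.

For the linear term, (3.3) allows us to take $\ell=n$ in (A.9) and (A.10). Its contribution is then
$$\frac1n\sum_{i=1}^nA\psi(W_i,Y_i)+O_p(n^{-1}).$$
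The Fourier transform of $A\psi-\tilde\psi$ is $(r-1)\psi_0^{\rm Ft}/\bar\phi$. By dominated convergence and (3.1), $A\psi\to\tilde\psi$ in $L^2(P_W)$. The centred sum therefore has the stated normal limit.

It remains to bound the mean. Since $E\psi(Z)=0$, Parseval's identity gives
$$|E\,A\psi(W,Y)|\le E\int\Big|\frac{\psi_0^{\rm Ft}(t,Y)}{\phi(t)}\Big|\,(1+|t|)^\sigma|f^{\rm Ft}(t\,|\,Y)|\,D_n(t)\,dt,$$
where, by (3.7)(a) and (3.8),
$$D_n(t)=|\phi(t)|(1+|t|)^{-\sigma}\{1-r(z)\}\le Cn^{-1/2}(z/s)^{(\alpha+\sigma)/(2\alpha)}e^{-z/s}.$$
Thus $n^{1/2}D_n$ is bounded and tends to zero pointwise. The rest of the integrand is integrable, by the Cauchy–Schwarz inequality. The mean is therefore $o(n^{-1/2})$.

### A.6. Proof of Theorem 3.6.

Appending the independent variable $U^\dagger$ to $Y$ preserves (3.5). The triple $(X,X+U^\dagger,Y)$ has the distribution of $(X,W,Y)$. By (3.11), $T_m\to\arctan D_0$ in probability for error-free data. Theorem 3.2(a) gives $\tan\hat\theta\to D_0$ in probability, which proves part (a).

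For part (b), the conditional density of $X$ given $Y'=\pm2$ is
$$\frac{f_X(x)\{2\pm g(x)\}}{2\pm E(Y)} .$$
It lies between $f_X/3$ and $3f_X$, and has a finite Sobolev norm of order $\sigma$. The distribution of $(X,Y')$ is therefore in $\mathcal F$ for some $L$ and $q$. Step (I) of A.3 and (3.4), applied with the norm $\|\cdot\|_p$, give
$$E\|\hat g-g\|_p^2\le(1+C\epsilon)\,E\|T-g\|_p^2. \tag{A.13}$$
The estimator does not depend on the choice of norm, so it does not matter that this norm is unknown.

We now use Theorem 7.1 of Györfi et al. (2002). Suppose that the response and $M$ fixed candidates are bounded by a constant, and that one candidate is chosen by least squares from $m$ error-free data. The theorem states that, for $0<\epsilon\le1$, its expected squared $L^2$ error is at most $1+\epsilon$ times that of the best candidate, plus $C(1+\log M)/(\epsilon m)$.

Apply this result to the response $Y'p(X)^{1/2}$ and the candidates $g_j\,p^{1/2}$, obtaining
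$$E\|T-g\|_p^2\le(1+\epsilon)\min_j\|g_j-g\|_p^2+\frac{C\log(2M)}{\epsilon m}.$$
Since $m\ge\epsilon m^*/2$, this and (A.13) give part (b).
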